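# Why Cartesian Genetic Programming Does Not Bloat: Tight Bounds on Program Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartesian Genetic Programming (CGP) has long been observed not to bloat, and both explanations proposed for this have been refuted experimentally. We prove the phenomenon for every fitness function and every function set. Consider the $(1+\lambda)$ CGP with point or probabilistic mutation, constant $\lambda$, $N$ nodes, binary gates and one output. A program obtained by $J$ strict improvements, which took $g_1,\dots,g_J$ generations, has $O\big(\sqrt{N(1+\sum_i\log 2g_i)}\big)$ active nodes, with an exponential tail bound. This bound stays fixed however long the fitness stagnates, and it is tight up to a constant factor. The cause is that mutation is symmetric and the run starts in its stationary distribution. Single active-gene mutation is not symmetric, and we show that it can fill a third of the genotype in polynomial time with only one improvement. A small modification of the operator restores the guarantee. Our method also shows that parity on $n$ inputs needs superpolynomial time with *every* set of binary gates when $N\le n^{3-\varepsilon}$.

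## 1 Introduction

Genetic Programming (GP) searches for programs by variation and selection. Its best known defect is *bloat*, the growth of programs without a matching gain in fitness [18]. In Tree-based GP (TGP), bloat is so common that most implementations use depth limits or size penalties.

Cartesian Genetic Programming (CGP) [16] encodes an acyclic graph as an integer vector of fixed length. Only the *active* nodes, those connected to an output, belong to the program. No rule of the algorithm keeps them from filling the genotype, yet they do not fill it. Miller [14] reported this in 2001, and Miller and Smith [15] found over 95% of the genes inactive in large evolved genotypes. Two causes were proposed: neutral genetic drift [14], and a length bias of the encoding [7]. Turner and Miller [19] refuted both experimentally and reopened the question.

The runtime analysis of Dang, Kalkreuth and Opris [2] makes the question sharper. Their speedup on conjunctions comes from accepting offspring with additional active gates that contribute nothing to fitness. These are exactly the moves that should cause bloat. We explain why such gates do not accumulate.

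**Our contribution:** Consider any fitness function, any function set of arity $k$, $N$ nodes and $m$ outputs. Let the mutation be symmetric, as point and probabilistic mutation are. We prove (Theorem 3) that in any given generation, with probability at least $1-e^{-u}$, the $(1+\lambda)$ CGP has fewer than

$$3N^{1-1/k}\Big(m+\ln(2\lambda)+2\sum_{i=1}^{J}\ln(2\lambda g_i)+u\Big)^{1/k}$$

active nodes. Here $g_1,\dots,g_J$ are the waiting times of the strict improvements so far. Neutral moves do not enter the bound, and no mixing assumption is made.

For any fixed Boolean task and $D$ binary gates, it follows that the expected size is $O(\sqrt{D\log D})$ at all times (Corollary 4). The argument needs neither neutral drift nor length bias (Corollary 5), in agreement with [19]. The joint dependence on genotype length, improvements and time is optimal (Theorem 6).

The single active-gene mutation (SAM) [8] used in [2] is not symmetric. We give guarantees for it (Theorem 8), but we also prove that it can bloat (Theorem 9).

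Finally, the exponential lower bound for parity in [2] requires the function set $\{\text{XOR}\}$ and fewer than $1.01n$ gates. We extend it to exponentially many gates. We also prove a lower bound of $e^{\Omega(\sqrt{n^3/N})}$, up to a polynomial factor, for every set of binary gates (Theorem 10).

**Related work:** We know of no earlier non-trivial bound on the size of CGP programs under general selection. The runtime analyses [2, 3] do not study it. For TGP, bloat has been bounded on two specific benchmarks [4], and Langdon and Poli [12] attribute it to the abundance of long programs of a given fitness.

The closest mathematical result is due to Janson [10]. He found the limit law, at scale $N^{1-1/k}$, of the number of descendants in a random recursive acyclic graph. This is essentially the size of a *random* CGP program. We use his top-down exploration and his comparison with a branching process, and we adapt his moment estimates in Theorem 6.

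Lemma 2 combines ideas known from other settings. A neutral walk with symmetric proposals preserves the uniform distribution [17]. Domination by a stationary measure controls a Markov chain before it mixes, as in work on Metropolis and Langevin dynamics [11, 9]. Charging only for the rounds in which a score improves is the idea of the Ladder mechanism [1].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\zeta(2)=\sum_{i\ge1}i^{-2}<2$. Measures on a finite set are row vectors, and inequalities between them hold entrywise.

### 2.1 Cartesian Genetic Programming

We use the single-row model of [2], with nodes numbered from $1$. There are $n$ inputs, $D$ function nodes and $m$ outputs. Put $M=n+D$ and $N=M+m$. The inputs are $1,\dots,n$ and the function nodes are $n+1,\dots,M$.

Function node $j$ has a function gene in $\{0,\dots,K-1\}$ and $k$ connection genes in $[j-1]$, where $k\ge2$ is a constant. Each output has one connection gene in $[M]$. There are $\ell=(k+1)D+m$ genes. The set of genotypes is $\mathcal X$, and $\pi$ is the uniform distribution on it.

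The outputs are active, and so is every node to which a connection gene of an active node points. A gene is active if its node is. The *size* $a(x)$ is the number of active function nodes of $x$.

The $(1+\lambda)$ CGP minimises $f\colon\mathcal X\to\mathbb R$, starting from $x_0\sim\pi$. In generation $t\ge1$ it mutates $x_{t-1}$ independently $\lambda$ times and picks $y$ uniformly among the best offspring. It sets $x_t=y$ if $f(y)\le f(x_{t-1})$, and $x_t=x_{t-1}$ otherwise. *Strict* selection requires $f(y)<f(x_{t-1})$ instead. Selection is non-strict unless stated otherwise.

A mutation with transition matrix $Q$ is *symmetric* if $Q(x,y)=Q(y,x)$. This holds whenever the genes to be mutated are chosen without looking at the genotype and receive uniform values, whether or not the old value is excluded. Point mutation is one example. Another is *probabilistic mutation*, which resamples each gene independently with probability $p$.

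An *elementary step* picks a uniform gene and gives it a uniform different value, if there is one. SAM performs elementary steps until an active gene has changed.

### 2.2 Measuring Progress

Suppose that the strict improvements up to generation $t$ occur in generations $t_1<\dots<t_J$, and let $t_0=0$. The *history* at time $t$ is $(g_1,\dots,g_J)$, where $g_i=t_i-t_{i-1}$. Its *cost* is

$$C_t=\ln(2\lambda)+2\sum_{i=1}^J\ln(2\lambda g_i).$$

The cost changes only when the fitness improves. By concavity, $C_t\le\ln(2\lambda)+2J\ln(2\lambda t/J)$ for $J\ge1$. Throughout, we abbreviate

$$\Phi(v)=3N^{1-1/k}(m+v)^{1/k}.$$

## 3 Analysis of Program Growth under Symmetric Mutation

We begin with random programs. Let $A_j$ be the number of active function nodes with index above $j$. Call a connection gene *pending at $j$* if it belongs to an output or to one of these nodes, and its value is at most $j$. Let $Y_j$ be the number of such genes. Every active function node has an active gene pointing to it, so $Y_j\le m+(k-1)A_j$.

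Reveal $x\sim\pi$ from node $M$ downwards. When node $j$ is reached, the pending genes are independent and uniform on $[j]$. Thus $Y_M=m$, and for $j>n$,

$$Y_{j-1}=Y_j-Z_j+k\,\mathbf 1[Z_j\ge1],\qquad Z_j\sim\mathrm{Bin}(Y_j,1/j).\tag{1}$$

**Lemma 1.** *For $x\sim\pi$, every integer $j\ge0$ and every $v\ge0$,*

$$\Pr\Big(A_j\ge2(m+v)\big(\tfrac N{j+1}\big)^{k-1}\Big)\le e^{-v}\qquad\text{and}\qquad\Pr\big(a(x)\ge\Phi(v)\big)\le e^{-v}.$$

*Proof.* Since $A_j=A_n$ for $j<n$ and $A_j=0$ for $j>M$, it suffices to prove the first claim for $n\le j\le M$. Let $q=k-1$. Define a branching process by $B_M=m$ and $B_{j-1}=B_j+qZ'_j$, where $Z'_j\sim\mathrm{Bin}(B_j,1/j)$. By downward induction it can be coupled with (1) so that $Z_j\le Z'_j$ and $Y_j\le m+qA_j\le B_j$.

Put

$$h_j=\frac12\prod_{i=1}^q\frac{j+i}{M+i},\qquad z_j=(1-h_j)^{-1/q}.$$

We have $h_j-h_{j-1}=qh_{j-1}/j$. Convexity of $h\mapsto(1-h)^{-1/q}$ gives

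$$z_j-z_{j-1}\ge\frac{z_{j-1}^k\,h_{j-1}}{j}=\frac{z_{j-1}^k-z_{j-1}}j.$$

Therefore

$$\mathrm E\big[z_{j-1}^{B_{j-1}}\mid B_j\big]=\Big(z_{j-1}+\frac{z_{j-1}^k-z_{j-1}}j\Big)^{B_j}\le z_j^{B_j},$$

and $\mathrm E[z_j^{B_j}]\le z_M^m\le e^m$. Moreover $z_j^{B_j}\ge e^{h_jA_j}$ and $h_j\ge\frac12((j+1)/N)^q$. Markov's inequality gives the first claim.

For the second, let $\xi=(2(m+v))^{1/k}N^{1-1/k}$ and $j=\lfloor\xi\rfloor$. With probability at least $1-e^{-v}$ we have $A_j<\xi$. In that case $a(x)\le j+A_j<2\xi\le\Phi(v)$. ∎

The next lemma carries any tail bound over from random programs to evolved ones. It does not use the structure of $\mathcal X$.

**Lemma 2.** *Consider the $(1+\lambda)$ CGP with symmetric mutation, strict or non-strict selection, and any $f$. Let $t\ge0$.*

*(i) For every $B\subseteq\mathcal X$ and every $g=(g_1,\dots,g_J)$,*

$$\Pr(x_t\in B\text{ and the history at time }t\text{ is }g)\le\lambda^{2J+1}\pi(B).$$

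*(ii) If sets $B_v\subseteq\mathcal X$ satisfy $\pi(B_v)\le e^{-v}$ for all $v\ge0$, then $\Pr(x_t\in B_{C_t+u})\le e^{-u}$ for all $u\ge0$.*

*Proof.* Write the transition matrix of one generation as $P_=+P_<$, according to whether the fitness stays equal or improves. Let $\nu(x)$ be the probability that one offspring of $x$ has fitness $f(x)$. Define

$$\varphi(x)=\sum_{i=0}^{\lambda-1}(1-\nu(x))^i,\qquad w(x)=\frac1{\varphi(x)}\in[1/\lambda,1].$$

Some offspring has fitness $f(x)$ with probability $\nu(x)\varphi(x)$. If such an offspring is selected, its law is $Q(x,\cdot)$ conditioned on that fitness. Under non-strict selection we therefore have

$$P_=(x,y)\le\varphi(x)Q(x,y)\,\mathbf 1[f(y)=f(x)]+(1-\nu(x)\varphi(x))\,\mathbf 1[y=x].$$

Multiply by $w(x)$ and sum over $x$. By the symmetry of $Q$,

$$(wP_=)(y)\le\nu(y)+w(y)\big(1-\nu(y)\varphi(y)\big)=w(y).$$

Under strict selection $P_=$ is diagonal, so $wP_=\le w$ holds as well. In both cases $P_<\le\lambda Q$. The columns of $Q$ sum to one, so $wP_<\le\lambda\le\lambda^2w$.

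The history $g$ determines a product of $t$ matrices, of which $J$ are $P_<$ and the rest are $P_=$. Applying this product to $\pi\le\lambda w/|\mathcal X|$ gives at most $\lambda^{2J+1}w/|\mathcal X|\le\lambda^{2J+1}\pi$. This proves (i).

Summing (i) over all histories gives

$$\Pr(x_t\in B_{C_t+u})\le\frac{e^{-u}}2\sum_{J\ge0}\ \sum_{g_1,\dots,g_J\ge1}\ \prod_{i=1}^J\frac1{4g_i^2}=\frac{e^{-u}}2\sum_{J\ge0}\Big(\frac{\zeta(2)}4\Big)^J\le e^{-u}.\qquad∎$$

**Theorem 3.** *Consider the $(1+\lambda)$ CGP with any symmetric mutation, strict or non-strict selection, any function set and any fitness function. For all $t\ge0$ and $u\ge0$,*

$$\Pr\big(a(x_t)\ge\Phi(C_t+u)\big)\le e^{-u}\qquad\text{and}\qquad\mathrm E[a(x_t)]\le\Phi(\mathrm E[C_t]+1).$$

*With probability at least $1-2e^{-u}$, the bound $a(x_t)<\Phi(C_t+2\ln(t+1)+u)$ holds for all $t$ simultaneously.*

*Proof.* By Lemma 1, we can apply Lemma 2(ii) to $B_v=\{x:a(x)\ge\Phi(v)\}$. This gives the tail bound. It implies that $\Phi^{-1}(a(x_t))-C_t$ has mean at most $1$, so the second bound follows from Jensen's inequality. The last claim is a union bound over $t$. ∎

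For example, let $n=O(D)$ and $m,\lambda=O(1)$. Activating a constant fraction of the genotype in polynomial time then takes $\Omega(D/\log D)$ separate improvements, with high probability.

The size can also be bounded in terms of the task alone.

**Corollary 4.** *Let $f$ depend only on the function computed by the program, and let some optimal program have size $s$. Use probabilistic mutation with $0<p<1$. Put*

$$\Lambda=s\ln\big(K(n+s)^k\big)+m\ln M,\qquad T^*=e^\Lambda p^{-(k+1)s-m}.$$

*(i) If $f$ takes at most $L$ values, then $\sup_t\mathrm E[a(x_t)]\le\Phi(2L\ln(2\lambda T^*)+1)$.*

*(ii) For any number of fitness values, $\lim_{t\to\infty}\mathrm E[a(x_t)]\le\Phi(\Lambda+\ln\lambda+1)$.*

*Proof.* Place an optimal circuit on the first $s$ function nodes. Fixing its $(k+1)s+m$ genes forces optimality. Hence the set $\mathcal X^*$ of optima has $\pi(\mathcal X^*)\ge e^{-\Lambda}$, and every offspring is optimal with probability at least $1/T^*$.

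Let $T$ be the first generation with an optimal offspring. Then $\mathrm E[T]\le T^*$, and $C_t\le2L\ln(2\lambda T)$ for all $t$. Theorem 3 and Jensen's inequality give (i).

On $\mathcal X^*$ all transition probabilities are positive, and the bound on $P_=$ in the proof of Lemma 2 is an equality. So the law of $x_t$ converges to the law proportional to $w$ on $\mathcal X^*$. This law is at most $\lambda e^\Lambda\pi$. Under it, Lemma 1 gives $\Pr(a\ge\Phi(\Lambda+\ln\lambda+u))\le e^{-u}$, and (ii) follows as in Theorem 3. ∎

Now fix a Boolean task, a set of binary gates and $\lambda$. Let $D$ grow, with $p\ge1/\mathrm{poly}(D)$. Both $L$ and $s$ stay bounded, so the expected size is $O(\sqrt{D\log D})$ uniformly in time. The expected fraction of inactive nodes thus tends to one, which matches the observations in [15].

Theorem 3 covers strict selection, so it does not rely on neutral drift. Length bias disappears if every connection gene may take any value in $[M]$, with cycles allowed. Let $\rho\in(0,1)$ solve $\rho=1-e^{-k\rho}$. Then $\rho M$ is the typical size of the reachable set in a random $k$-out digraph on $M$ vertices [6]. Growth beyond this baseline again has to be paid for by improvements.

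**Corollary 5.** *With unrestricted connections, and otherwise in the setting of Theorem 3, $a(x_t)\le\rho M+O\big(m+\sqrt{M(C_t+u)}\big)$ with probability at least $1-e^{-u}$.*

*Proof.* Explore a random program from its outputs, one node at a time. If its size is at least $j$, where $j\le M$, then the output genes and the next $k(j-1)$ genes take at least $j$ distinct values. This is at most as likely as $kj$ independent uniform draws from $[M]$ taking at least $j-m$ values.

By concavity, the expected number of values taken by these draws is at most

$$M(1-e^{-kj/M})+k\le\rho M+\kappa(j-\rho M)+k,\qquad\kappa=k(1-\rho)<1.$$

By Lemma 11, the probability is at most $e^{-v}$ once $(1-\kappa)(j-\rho M)\ge m+k+\sqrt{kMv/2}$. Now apply Lemma 2(ii). ∎

For binary gates and $O(L)$ fitness values, Theorem 3 bounds the size by $O(\sqrt{DL\log t})$ when $n,m,\lambda$ are constant. None of the three factors can be reduced.

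**Theorem 6.** *Let $k=2$, $n=m=1$, $1\le L\le D/4$ and $t\ge D^8$. There is a fitness function with at most $L+2$ values, depending only on active genes, such that the $(1+1)$ CGP with probabilistic mutation and $p=1/\ell$ satisfies*

$$a(x_t)=\Omega\big(\min\{D,\sqrt{DL\ln t}\}\big)$$

*with probability $1-o(1)$ as $D\to\infty$.*

*Proof.* Set

$$\Delta=\min\Big\{\Big\lfloor\frac{\ln t}{16}\Big\rfloor,\Big\lfloor\frac M{4L}\Big\rfloor\Big\},\quad b=\Big\lfloor\frac M{2L}\Big\rfloor,\quad j_i=M-ib,\quad d_i=\Big\lceil\frac{\Delta i}L\Big\rceil,\quad y_i=1+\sum_{h=1}^id_h.$$

For large $D$ we have $1\le d_i\le\Delta\le M/(4L)\le b$ and $j_i\ge M/2$ for $i\in[L]$. Let $y=\lceil L\Delta/4\rceil\le y_L$ and $W=(j_L+1)y$.

For $i\in[L]$, let $\mathcal E_i$ be the condition $Y_{j_i}\ge y_i$. Let $\mathcal E_{L+1}$ be the condition $a(x)\ge\sqrt W/4$. The *level* of a program is the largest $i$ such that $\mathcal E_1,\dots,\mathcal E_i$ all hold, and $f$ is minus the level. Since $W\ge ML\Delta/8$, it suffices to reach level $L+1$.

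The *$i$-mask* of a program replaces every connection gene of value at most $j_i$ by a star. It determines whether $\mathcal E_1,\dots,\mathcal E_i$ hold. Suppose they do. We claim that filling the stars independently and uniformly with admissible values yields $\mathcal E_{i+1}$ with probability at least $e^{-8\Delta}/(11D)$. Under such a filling, recursion (1) applies from $j_i$ downwards. We may discard pending genes, as this can only decrease all later $Y_j$.

**Case 1:** From $\mathcal E_{i-1}$ to $\mathcal E_i$, for $i\in[L]$ (where $\mathcal E_0$ always holds). Keep $y_{i-1}$ pending genes and write $d=d_i$. It suffices that $Z_j=1$ at exactly $d$ of the next $b$ nodes and $Z_j=0$ at the others. This has probability at least

$$\binom bd\,\frac{y_{i-1}(y_{i-1}+1)\cdots(y_i-1)}{M^d}\Big(1-\frac2M\Big)^{by_i}\ge\Big(\frac{b(y_i-1)}{edM}\Big)^de^{-4\Delta}.$$

For $h\le i$ we have $d_h\ge hd/(2i)$, and so $y_i-1\ge id/4$. The probability is therefore at least

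$$\Big(\frac i{16eL}\Big)^{\Delta i/L+1}e^{-4\Delta}\ge\frac{e^{-8\Delta}}{16eL}\ge\frac{e^{-8\Delta}}{11D}.$$

Here we used $z\ln(16e/z)<4$ for $z\in(0,1]$.

**Case 2:** From $\mathcal E_L$ to $\mathcal E_{L+1}$. Keep $y$ pending genes. From $Y_{j-1}\le Y_j+Z_j$ we get

$$\mathrm E[Y_{j-1}(Y_{j-1}+1)\mid Y_j]\le(1+1/j)^2\,Y_j(Y_j+1).$$

Hence $\mathrm E[Y_j^2]\le2W^2/(j+1)^2$. From $\Pr(Z_j\ge1\mid Y_j)\ge Y_j/j-Y_j^2/(2j^2)$ we get

$$j\,\mathrm E[Y_{j-1}]\ge(j+1)\,\mathrm E[Y_j]-\mathrm E[Y_j^2]/j.$$

Let $j^*=\lceil\sqrt{2W}\rceil$, which is at most $j_L$ for large $D$. Summing over $j^*<j\le j_L$ gives

$$(j^*+1)\,\mathrm E[Y_{j^*}]\ge W-W^2/(j^*)^2\ge W/2.$$

Since $a(x)\ge Y_{j^*}-1$, we have $\mathrm E[a(x)]\ge\sqrt W/3-1$ for large $D$. As $a(x)\le D$, condition $\mathcal E_{L+1}$ has probability at least $1/D$. This proves the claim.

Now let the algorithm be at level $i$. Until it leaves this level, it agrees with the auxiliary process that accepts exactly the offspring satisfying $\mathcal E_1,\dots,\mathcal E_i$. The decisions of that process depend only on $i$-masks.

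Call a starred gene *stale* if it has not yet been resampled in an accepted offspring. In each generation, a given stale gene is the only resampled gene and stays starred with probability at least $1/(2e\ell)$. Such an offspring is accepted. So after $\lceil2e\ell\ln(2\ell)\rceil$ generations, no gene is stale with probability at least $1/2$.

Condition on the sets of resampled genes and on the masks of all offspring. If no gene is stale, the values under the stars are independent and uniform, and the claim applies. Repeating such phases, the level is left in expected time $O(e^{8\Delta}D^2\log D)$. All levels together take expected time $O(\sqrt t\,D^3\log D)=o(t)$. Markov's inequality completes the proof. ∎

## 4 Analysis of Single Active-Gene Mutation

In this section $\lambda=1$ and $f$ depends only on active genes. Let $\alpha(x)\in[1,\ell]$ be the number of active genes of $x$ that have at least two possible values.

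Write the transition matrix of SAM as $GH$. The matrix $G$ performs all elementary steps but the last. The matrix $H$ performs the last one, which changes an active gene.

**Lemma 7.** *We have $\alpha G=\alpha$ and $\alpha(z)H(z,y)=\alpha(y)H(y,z)$. In particular, $\alpha GH=\alpha$.*

*Proof.* The matrix $G$ only connects programs with identical active parts, and $\alpha$ is constant on each such class. Within a class, $G$ is a geometric mixture of powers of a symmetric stochastic matrix. Hence $\alpha G=\alpha$.

If $y$ and $z$ differ in exactly one gene, which is active in $z$ and has $r$ possible values, then $\alpha(z)H(z,y)=1/(r-1)$. Otherwise $H(z,y)=0$. Whether a gene is active does not depend on its own value, so this expression is symmetric in $y$ and $z$. ∎

When an offspring is rejected, SAM loses its changes to inactive genes as well. We call *retaining SAM* the variant in which a rejection undoes only the change to the active gene. It needs no additional evaluations.

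**Theorem 8.** *(i) For SAM with strict selection, and for retaining SAM with non-strict selection, Theorem 3 holds with $C_t+\ln\ell$ in place of $C_t$.*

*(ii) Run the $(1+1)$ CGP with ordinary SAM from any fixed program. With probability at least $1-e^{-u}$, the following holds for all $t$. Suppose that the first $t$ generations use $T$ elementary steps and reject $R$ offspring, and that at least $\ell\ln(\ell N)$ of these steps belong to accepted offspring. Then*

$$a(x_t)<\Phi\big(3(R+1)\ln(T+1)+k\ln N+m+1+u\big).$$

*Proof.* (i) In both cases $P_<\le GH$, so $\alpha P_<\le\alpha$. Under strict selection $P_=$ is diagonal. For retaining SAM we have $P_==GH_=$, where $H_=$ keeps the neutral moves of $H$ and turns its worsening moves into self-loops. By Lemma 7,

$$(\alpha H_=)(y)=\alpha(y)\,H\big(y,\{z:f(z)\ge f(y)\}\big)\le\alpha(y).$$

So $\alpha P_=\le\alpha$ in both cases. Since $\pi\le\alpha/|\mathcal X|\le\ell\pi$, Lemma 2(i) holds with the factor $\ell$. The rest of the proof of Theorem 3 is unchanged.

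(ii) Represent an elementary step by a gene and a uniform non-zero shift modulo the number of its values. The steps are then i.i.d. For a fixed set $I$ of step indices, let $x^I$ result from applying only those steps to $x_0$. Assume $|I|\ge\ell\ln(\ell N)$.

Given which genes the steps select, the genes of $x^I$ are independent. A selected gene with $r\ge2$ values takes each value with probability at most $1/(r-1)$. The product of $r/(r-1)$ over all such connection genes is at most $2^mN^k$. So if $U$ genes are never selected, the connection genes of $x^I$ have density at most $2^mN^{k+U}$ with respect to the uniform law. Summing over sets $\Gamma$ of unselected genes,

$$\mathrm E[N^U]\le\mathrm E[(1+N)^U]\le\sum_\Gamma\big(Ne^{-|I|/\ell}\big)^{|\Gamma|}\le(1+1/\ell)^\ell\le e.$$

The size depends only on connection genes, so Lemma 1 gives $\Pr(a(x^I)\ge\Phi(v))\le2^mN^ke^{1-v}$.

Finally, $x_t=x^I$ for a set $I$ obtained from $[T]$ by deleting $R$ intervals. There are at most $T^{2R}$ such sets. A union bound leaves a failure probability of at most $e^{-u}\sum_{T\ge1}\sum_{R\ge0}(T+1)^{-R-3}\le e^{-u}$. ∎

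Part (ii) can be applied to any window of a run, and it allows any number of improvements. It rules out the form of bloat in which useless code absorbs almost all mutations. For instance, let $n=O(D)$ and $m=O(1)$, and fix a window of $\lceil2\ell\ln(\ell N)\rceil$ generations. With high probability, if only a fraction $o(1/\log^2D)$ of its offspring is rejected, the program at its end has size $o(D)$.

Theorem 3 itself, however, fails for ordinary SAM. The construction below activates two nodes one at a time and then deactivates both at once. SAM almost never reverses the last move, so it acts as a ratchet.

**Theorem 9.** *Let $k=2$ and $n=m=1$. There are $K,t=\mathrm{poly}(D)$ and a fitness function with two values, depending only on active genes, such that the $(1+1)$ CGP with SAM has $a(x_t)\ge D/3$ with probability $1-O(1/D)$. With any symmetric mutation, or with retaining SAM, $a(x_t)=O(\sqrt{D\log D})$ with probability $1-O(1/D)$.*

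*Proof.* There is at most one improvement, so the second claim follows from Theorems 3 and 8(i). For the first, let

$$\eta=\ell^{-7},\qquad K=2\ell^{74},\qquad t=K\ell^{72},\qquad P=\lfloor(D-1)/3\rfloor.$$

Let $s_0=1$ be the input. For $j\in[P]$ define the nodes $s_j=3j-1$, $u_j=3j$ and $v_j=3j+1$. Their *prescribed* genes, with the function gene first, are

$$s_j:(0;s_{j-1},1),\qquad u_j:(0;1,1),\qquad v_j:(0;u_j,1).$$

Define distinct pairs $\sigma_0,\dots,\sigma_{4P}$ by $\sigma_0=(s_0,1)$ and

$$\sigma_{4j-3}=(s_{j-1},u_j),\quad\sigma_{4j-2}=(s_{j-1},v_j),\quad\sigma_{4j-1}=(s_j,v_j),\quad\sigma_{4j}=(s_j,1).$$

Call the function gene of the last node $M$ the *counter*. For $c\in\{i,i+1\}$, a program is in *state* $(i,c)$ if:

- the output points to $M$;
- node $M$ has connection genes $\sigma_i$ and counter $c$;
- every other active function node has its prescribed genes.

Let $f=0$ on programs that are in some state, and $f=1$ otherwise. States with $i=4P$ have size $P+1\ge D/3$.

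SAM changes exactly one active gene, and that gene stays active. Hence every accepted offspring of a program in a state moves one step along the path

$$(0,0),\ (0,1),\ (1,1),\ (1,2),\ \dots,\ (4P,4P),\ (4P,4P+1).$$

In every state $\alpha\ge4$, so the counter changes with probability at most $1/(2K)$ per generation. A specified elementary step has probability at least $\ell^{-2}$ for a connection gene, and at least $1/(\ell K)$ for a function gene.

**Step 1: Reaching the path.** While $f=1$, all offspring are accepted. Setting the three genes of $M$ and then the output gene, skipping those that are already correct, gives state $(0,0)$. This takes at most three generations and has probability at least $\eta/K$. So the path is reached in expected time at most $3K/\eta$.

**Step 2: Moving forward.** Let the counter be $c\le4P$. We claim that, with probability at least $(\eta/4)^2$, its next change occurs within $2K$ generations, is an increment, and, if $c=4j>0$, leaves the function genes of $u_j$ and $v_j$ non-zero.

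The move from $(c-1,c)$ to $(c,c)$ activates at most one node. It needs at most one function gene and three connection genes to be set, so it has probability at least $\eta/K$ per generation. Let $\theta$ be the probability that it occurs within $K$ generations and before the counter changes. At the start of each of these generations, neither event has occurred with probability at least $1/2-\theta$. Thus $\theta\ge\eta(1/2-\theta)$, which gives $\theta\ge\eta/4$.

From $(c,c)$ the process may fall back to $(c-1,c)$. That move changes only one gene that was active in $(c,c)$, and rejected offspring leave no trace. So one specified connection step restores $(c,c)$. From $(c,c)$, SAM can change whichever of the two function genes are zero and then increment the counter. While the counter is $c$, each pair of generations therefore succeeds with probability at least $\ell^{-5}/K\ge2\eta/K$. The same calculation over $K/2$ pairs gives the second factor $\eta/4$.

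If the counter is $4P+1$, it returns to $4P$ within $K$ generations with probability at least $1/(2\ell)$.

**Step 3: Not moving back.** Say that *door $j$ shuts* when the process is first in a state with $i\ge4j$ and the function genes of $u_j$ and $v_j$ are both non-zero. It *breaks* if a state with $i<4j$ is reached later. Breaking requires an offspring with $i=4j-1$, in which both of these genes are zero.

From the moment the door shuts, consider the modified process that also rejects all offspring with $i<4j$. It agrees with the real process until the door breaks. In it, $u_j$ and $v_j$ stay inactive. So the sequence of selected genes and all acceptance decisions are independent of the values drawn for their function genes.

Condition on this sequence and these decisions. In any given offspring, each of the two genes either still has its initial non-zero value or was last set by an elementary step. The two genes are independent, and each is zero with probability at most $1/(K-1)$. Hence some door breaks within $t$ generations with probability at most $Pt/(K-1)^2=O(1/\ell)$.

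**Step 4: Conclusion.** Suppose that the process is on the path and no door is broken. Let $j<P$ be the largest index of a shut door, or $j=0$ if there is none. The counter is then at least $4j$. At most five consecutive successes in Step 2 shut a door of larger index. This takes at most $10K$ generations and has probability at least $(\eta/4)^{10}$.

So the expected time until door $P$ shuts or some door breaks is $O(K\ell^{71})$. By Markov's inequality and Step 3, with probability $1-O(1/\ell)$ door $P$ is shut and unbroken at time $t$. In that case $i=4P$. ∎

## 5 Analysis of Evolving Exclusive Disjunctions

The mechanism that prevents bloat also prevents *useful* growth when the fitness gives no guidance. Let $m=1$ and $n\ge2$. Let $f$ count the rows of the complete truth table on which the program differs from the parity of its $n$ inputs.

**Theorem 10.** *Consider strict or non-strict selection and any $D$. The probability of finding the parity function within $T$ evaluations is at most $T\beta$ for the $(1+\lambda)$ CGP with symmetric mutation. It is at most $\ell T\beta$ for the $(1+1)$ CGP with SAM. Here*

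*(i) $\beta=2^{1-n}$ for the function set $\{\mathrm{XOR}\}$ with $k=2$;*

*(ii) $\beta=2\exp(-2^{-9k}\mu)$ for every function set of arity at most $k$, where $\mu=n(n/N)^{(k-1)/2}$.*

*Proof.* In case (i), let $B$ be the set of programs computing the parity. In case (ii), let $B$ be the set of programs in which all inputs are active. In both cases $f=2^{n-1}$ outside $B$.

Until a program in $B$ is created, the run agrees with a run on a constant function. In that run every evaluated program has law $\pi$ under symmetric mutation. Under SAM its law is at most $\ell\pi$, by Lemma 7. It remains to show $\pi(B)\le\beta$.

**Case (i):** Reveal which connection genes point to inputs, and the values of all the others. Let $Y$ of the former lie on an odd number of paths to the output. The program computes the XOR of $Y$ independent uniform variables. This simplifies to the XOR of a given set $S\subseteq[n]$ with probability

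$$Y!\,n^{-Y}\,[z^Y]\,(\sinh z)^{|S|}(\cosh z)^{n-|S|},$$

where $[z^Y]$ extracts a coefficient. Since $\cosh^2z=1+\sinh^2z$, each of the $2^{n-1}$ sets with $n-|S|$ even is at least as likely as $[n]$. Hence $\pi(B)\le2^{1-n}$.

**Case (ii):** We may assume $\mu\ge1$, as otherwise $\beta>1$. Let $j=\min\{M,\lceil(\mu N^{k-1})^{1/k}\rceil\}$, and note that $j\ge n$. Apply Lemma 1 with $v=\mu$, or use $A_M=0$ if $j=M$. With probability at least $1-e^{-\mu}$ we have $A_j\le4j$, and hence $Y_j\le4kj$. Condition on such a value of $Y_j$.

An input is active only if it is hit by a gene pending at $j$ or by a connection gene of one of the nodes $n+1,\dots,j$. These genes are independent. They all miss a given input with probability

$$\Big(1-\frac1j\Big)^{Y_j}\Big(\frac{n-1}{j-1}\Big)^k\ge2^{-9k}\frac{n^k}{\mu N^{k-1}}=2^{-9k}\frac\mu n.$$

By Lemma 12, all inputs are hit with probability at most $\exp(-2^{-9k}\mu)$. Adding $e^{-\mu}$ gives $\pi(B)\le\beta$. ∎

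For binary gates $\mu=\sqrt{n^3/N}$. So with the usual benchmark set $\{\text{AND},\text{OR},\text{NAND},\text{NOR}\}$, or even with all sixteen binary gates, parity takes time $e^{\Omega(n)}$ for $D=O(n)$. It takes time $e^{\Omega(n^{\varepsilon/2})}$ for $N\le n^{3-\varepsilon}$.

## 6 Conclusions and Discussions

CGP starts in the stationary distribution of its symmetric mutation. Neutral selection cannot concentrate probability on rare genotypes, and a strict improvement does so only by a factor polynomial in $\lambda$ and its waiting time. Large programs are rare, so growth must be paid for by improvements. Length bias fixes the baseline size, and symmetry limits growth beyond it. TGP has no such protection, since it starts from small trees although most trees are large.

The results have limits. Theorem 3 says nothing once $C_t$ is of order $D$, which can happen when there are very many tiny improvements. Theorem 6 shows that this is unavoidable in general, and Corollary 4(ii) shows that such growth is transient when a small optimum exists.

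The fitness functions in Theorems 6 and 9 are artificial and depend on node positions, and the second needs a large lookup table. Whether SAM bloats on a natural task remains open, although retaining its inactive changes restores the guarantee. It is also open how programs grow with larger parent populations or crossover, and whether a rich function set can evolve parity efficiently with $n^3$ or more gates.

## A Useful Tools for the Analysis

**Lemma 11** (bounded differences [13]). *Let $X$ be a function of $d$ independent random variables that changes by at most $1$ when one of them is changed. Then $\Pr(X\ge\mathrm E[X]+\gamma)\le e^{-2\gamma^2/d}$ for all $\gamma\ge0$.*

**Lemma 12** (balls and bins [5]). *Throw balls independently into bins, each according to its own distribution. The occupancy numbers are negatively associated. In particular, for every set $S$ of bins,*

$$\Pr(\text{all bins in }S\text{ are non-empty})\le\prod_{i\in S}\Pr(\text{bin }i\text{ is non-empty}).$$
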